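# Calibrated Random Forests with Many Weak Covariates: From Inconsistent Propensity Scores to Efficient Causal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate guarantees for calibrated propensity scores assume that the learner is accurate, at least up to a monotone transformation. We prove that random forests can have this property while being inconsistent. When every covariate is sufficiently weak, no average of decision trees estimates the propensity score asymptotically better than a constant. Isotonic calibration removes this barrier in two models.

In the first model, the covariates are conditionally independent, weak, monotone proxies of a scalar latent confounder. The forest is Breiman's, with greedy CART splits, bootstrap resampling and no honesty, under limits on depth and leaf size. With enough informative proxies, enough trees and suitable feature subsampling, the calibrated forest converges at rate $N^{-1/3}$. In the second model, the propensity score is a smooth monotone function of a dense index in $d$ independent fair binary covariates. A large calibrated forest with random splits attains the minimax rate $\sqrt{d/N}$ for $(N\log^2N)^{1/3}\le d\le N$, whereas every uncalibrated forest needs $N$ exponential in $d$.

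In the first model, with bounded outcomes whose regressions are Lipschitz in the confounder, the sample-splitting schemes for double machine learning differ at first order. Without calibration, none of the confounding bias is removed. Calibration within each evaluation fold attains the efficiency bound of an analyst who observes the confounder. Nested calibration adds an explicit variance term. If the proxies are very weak, pooled calibration over $K$ unstratified folds removes exactly the fraction $1/K$ of the bias.

## 1 Introduction

### 1.1 Motivation

Let $D\in\{0,1\}$ be a treatment, $Y$ an outcome and $X\in\mathbb R^d$ a vector of covariates, observed for $N$ independent units. The propensity score is
$$m_0(x)=P(D=1\mid X=x).$$
Double machine learning (DML; Chernozhukov et al., 2018) estimates the average treatment effect from cross-fitted estimates of $m_0$ and of the outcome regression. The usual sufficient condition is that both errors are $o_P(N^{-1/4})$.

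Klaassen et al. (2025) add a calibration step, which replaces an estimate $\hat m$ by $\tilde m=\hat h\circ\hat m$ for a fitted monotone function $\hat h$. Under high-level conditions, they show that several ways of dividing the data all preserve the usual limit law. Their simulations suggest more: tree-based learners gain a great deal, and the schemes perform differently. They also observe that the rate could improve if the calibration error dominates. This raises two questions. Is there a standard learner for which calibration turns an inconsistent causal estimator into an efficient one? If so, does the sample-splitting scheme matter at first order?

We answer both questions affirmatively for random forests with many weak covariates. A single tree reads only a few covariates, so its predictions stay near the overall treatment rate. Averaging trees cannot undo this shrinkage. It does combine information from many covariates, so the small remaining variation can order the units almost perfectly. Isotonic calibration uses only this order.

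Theorem 1 shows that the shrinkage is unavoidable for any splitting rule and any number of trees. Theorem 2 shows that calibration repairs greedy CART forests, with limited depth and leaf size, when the covariates are weak monotone proxies of one latent confounder. Theorem 3 gives a minimax result for forests with random splits in a single-index model with independent binary covariates.

Theorem 4 compares four algorithms of Klaassen et al. (2025) in the latent confounder model, with sufficiently many proxies and trees. In the table, $\theta_0$ is the treatment effect and $\theta_{\rm naive}$ is the unadjusted difference in means. The variance $\sigma^2$ is the efficiency bound when the confounder is observed, and $\chi$ is defined in (4).

| Calibration scheme | Asymptotic behavior |
|---|---|
| None (Algorithm 1) | converges to $\theta_{\rm naive}$ |
| Nested (Algorithm 2) | $\sqrt N$-normal around $\theta_0$, variance $\sigma^2+E\chi^2/(K-1)$ |
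| Within each fold (Algorithm 3) | $\sqrt N$-normal around $\theta_0$, variance $\sigma^2$ |
| Pooled (Algorithm 5), very weak proxies | converges to $\theta_0/K+(1-1/K)\theta_{\rm naive}$ |

### 1.2 Related Literature

Ballinari and Bearth (2024) and Klaassen et al. (2025) give conditions under which calibration preserves DML inference. Van der Laan et al. (2024a) allow the initial score to be wrong by a monotone transformation, and they recommend pooled calibration. Van der Laan et al. (2024b) show that the calibration equations linearize the bias when one nuisance estimate is inconsistent, under a partial orthogonality condition. We use their idea in Theorem 4(c); see also Liu and Qin (2022). These DML results take the quality of the initial ranking as an assumption. We derive it for a forest that is itself inconsistent.

Guarantees for greedy forests in high dimensions typically rest on conditions under which individual trees are accurate (Syrgkanis and Zampetakis, 2020; Chi et al., 2022; Klusowski and Tian, 2024). Mei et al. (2024) quantify the gain from feature subsampling for splitting rules that do not use the training data.

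On the negative side, Tan et al. (2021) use entropy to prove exponential sample requirements for honest trees in additive models. Theorem 1 is a related argument, in the spirit of the Fourier bound for decision trees of O'Donnell and Servedio (2007). Recent preprints study the failure of axis-parallel trees under dense weak signals (arXiv:2612.41815) and the inconsistency of deep forests and of DML based on them (arXiv:2612.06569).

Several ingredients of the mechanism are known. Breiman (2001) bounded classification error by the correlation and strength of the trees, and reported good classification with many weak inputs. Averages of calibrated forecasts are underconfident (Ranjan and Gneiting, 2010). Feature subsampling acts as shrinkage (Mentch and Zhou, 2020), and calibration often improves forests empirically (Niculescu-Mizil and Caruana, 2005). Parker et al. (2007) observed that pooling cross-validated scores distorts rankings when the signal is weak. We are not aware of an earlier proof that calibration takes a CART forest from inconsistency to a polynomial rate.

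Our first model is a unidimensional monotone latent variable model in the sense of Holland and Rosenbaum (1986). Feng (2020) develops causal inference with many proxies of multivariate confounders, using a dedicated local principal component method. In the second model, estimating a direction by linear moments and then fitting the link is classical (Brillinger, 1982; Balabdaoui et al., 2019). Theorem 3 shows that the forest performs the first step implicitly.

**Plan of the Paper.** Section 2 compares uncalibrated and calibrated forests as propensity score estimators. Section 3 treats DML, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Propensity Score Calibration for Random Forests

We write $\|\cdot\|$ for the $L_2(P)$ norm over a new observation, with fitted functions held fixed. Trees have binary, axis-parallel splits. Let $\mathcal F_{\rm iso}$ be the class of nondecreasing functions from $\mathbb R$ to $[0,1]$. The calibrated score is
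$$\tilde m=\hat h\circ\hat m,\qquad \hat h\in\arg\min_{h\in\mathcal F_{\rm iso}}\sum_{i\in J}\{D_i-h(\hat m(X_i))\}^2 .$$
In this section $\hat m$ is trained on $n$ observations, and the calibration sample $J$ is independent of them. Both sample sizes are fixed fractions of $N$.

### 2.1 A Lower Bound for $\hat m(\cdot)$

Call the covariates *$\eta$-weak* if
$$|E[D\mid X\in A_+]-E[D\mid X\in A_-]|\le\eta$$
for every split of a rectangle into parts $A_-,A_+$ of positive probability.

**Theorem 1.** *Suppose the covariates are $\eta$-weak. Let $\hat m$ be any convex combination of $[0,1]$-valued trees with at most $N$ leaves each. Then*
$$\|\hat m-m_0\|^2\ \ge\ \operatorname{Var}(m_0(X))-\frac\eta2\sqrt{\log_2N}.$$

The first term is the error of the best constant. The bound holds even if the splits and leaf values are chosen with knowledge of $P$.

### 2.2 The Rate of $\tilde m(\cdot)$ for CART Forests

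We model the covariates as noisy measurements of one unobserved trait, such as frailty or ability. The trait $U$ is expressed on the scale of the treatment probability.

**Assumption 1 (Weak monotone proxies).** The constants $\epsilon,c_0>0$ and $\kappa\ge1$ and the law of $(U,D,Y)$ are fixed. The quantities $d,s,\eta$ and the law of $X$ given $U$ may depend on $N$.

(i) $U$ is nondegenerate and lies in a compact interval $\mathcal U\subset[2\epsilon,1-2\epsilon]$, with $P(D=1\mid U)=U$. Given $U$, the variables $X_1,\dots,X_d$ and the pair $(D,Y)$ are mutually independent.

(ii) Given $U=u$, the covariate $X_j$ has a density or mass function $p_j(x\mid u)$. It is positive on a support that does not depend on $u$, and continuously differentiable in $u\in\mathcal U$. For $x<x'$ put
$$\lambda_j(u;x,x')=\partial_u\log\frac{p_j(x'\mid u)}{p_j(x\mid u)}.$$
For each $j$, the function $\lambda_j$ is everywhere nonnegative or everywhere nonpositive. Moreover, for all $u,v\in\mathcal U$,
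$$|\lambda_j(u;x,x')|\le\min\{\eta,\ \kappa|\lambda_j(v;x,x')|\}.$$

(iii) At least $s\ge1$ covariates have a threshold $t_j$ with $|\operatorname{Cov}(D,1\{X_j>t_j\})|\ge c_0\eta$.

The covariates may be discrete or continuous, and most may be pure noise. Their response curves, their signs and the set of informative covariates are unknown. One example consists of binary items with $\operatorname{logit}P(X_j=1\mid U)=b_j+a_jU$, where the $b_j$ are bounded, all $|a_j|\le\eta$, and $|a_j|\ge\eta/2$ for $s$ items.

**Definition 1 (CART forest).** Each tree receives weights $w_1,\dots,w_n$, which are either bootstrap counts or all equal to one. For a cell $A$, let $n_A=\sum_iw_i1\{X_i\in A\}$ and let $\hat v_A$ be the weighted mean of the labels in $A$.

At each cell of depth less than $L$, draw a fresh uniform set of $q$ covariates. Consider the splits on these covariates at midpoints of consecutive distinct in-bag values, subject to $n_{A_-},n_{A_+}\ge\ell$. Choose one that maximizes
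$$n_{A_-}n_{A_+}(\hat v_{A_+}-\hat v_{A_-})^2.$$
A cell at depth $L$, or without an admissible split, is a leaf and predicts $\hat v_A$. The forest $\hat m$ averages $B$ independently randomized trees.

This is Breiman's algorithm with a maximal depth and a minimal leaf size. The same labels determine the splits and the leaf values.

**Assumption 2 (Tuning).** We have $q\ge d/s$ and, as $N\to\infty$,
$$L\eta^2\log(2L)\to0,\qquad \frac{\ell}{N}\to0,\qquad\frac{\ell\,\eta^2}{L^2\log^2(Nd)}\to\infty .$$

The ranking error of the forest is governed by
$$\rho^2=\frac1{\eta^2}\left(\frac{L^2q}{d}+\frac1B\right).\tag{1}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\hat m$ be the CART forest for the label $D$.*

*(a) The calibrated forest satisfies*
$$\|\tilde m-m_0\|\le\|\tilde m(X)-U\|=O_P(\rho+N^{-1/3}).$$

*(b) If $\rho\to0$ and $\eta^2\log N\to0$, then every forest covered by Theorem 1, including $\hat m$, has squared error at least $\operatorname{Var}(U)-o(1)$.*

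*(c) Suppose $U$ has a density bounded away from zero on some interval. Let $s^*$ be the number of covariates whose conditional law depends on $u$. There is a constant $c>0$ such that every function $f$ satisfies*
$$\|f(\hat m(X))-U\|^2\ge\frac{c}{1+\eta^2\min(BL,s^*)}.$$
*With $s^*$ in place of the minimum, this holds for every function of $X$.*

**Remark 1.** Take $\eta=1/\log N$, $L\le\log N$, $\ell=\log^7N$ and $d=N^{3/2}$. Use the customary value $q=\sqrt d$, and let $s,B\ge\sqrt d$. Then no uncalibrated forest is consistent, while the calibrated forest converges at rate $N^{-1/3}$. The same holds with fewer covariates than observations, for instance with $d=B=N^{3/4}$, $s=d/2$ and $q=2$.

If $s^*\asymp s$, $q\asymp d/s$ and $\rho\le1$, part (c) shows that the term $\rho$ is sharp for recovering $U$, up to a factor of order $L$.

Two lemmas carry the proof. The first bounds the correlation between trees for any splitting rule. We write $E_T$ for expectation over the randomization of one tree, given the training data.

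**Lemma 1 (Decorrelation).** *Let $T$ be a random $[0,1]$-valued tree of depth at most $L$. Suppose each split variable is chosen, in any manner, from a fresh uniform set of $q$ covariates. For every product measure $Q$,*
$$\operatorname{Var}_Q(E_TT)\le\frac{L^2q}{d}\,E_T\operatorname{Var}_Q(T).$$

Applied conditionally on $U$, this says that the forest is nearly a function of $U$. The second lemma shows that this function increases, although the splits are adaptive. Write $E_u$ for expectation given $U=u$. Let $T^0$ be the tree with the leaves of $T$ and the population values $E[D\mid X\in A]$, and put $\Gamma_T=\operatorname{Var}(T^0(X))$.

**Lemma 2 (Slope).** *Let Assumption 1(i)–(ii) hold with $L\eta^2\le1/36$. Then the covariates are $\eta$-weak. For every tree $T$ of depth at most $L$ and every $u\in\mathcal U$,*
$$\frac{\Gamma_T}{2\kappa}-2\xi\ \le\ \partial_uE_uT^0\ \le\ 2L\eta^2,\qquad |\partial_uE_uT|\le\eta\sqrt L\,\|T\|_\infty,$$
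*where $\xi=L\eta^2\exp\{-1/(16\kappa^2L\eta^2)\}$.*

### 2.3 A Minimax Rate with Independent Covariates

The gain from calibration also occurs without a latent variable.

**Assumption 3 (Dense single index).** $X$ is uniform on $\{-1,1\}^d$ and $m_0(x)=F(\beta'x)$. Here $\|\beta\|_2=1$ and $\|\beta\|_\infty\le C_0/\sqrt d$ for a fixed $C_0\ge2$. The fixed link $F:\mathbb R\to[\epsilon,1-\epsilon]$ is nondecreasing, has three bounded derivatives, and satisfies $F'>0$ on $[-2,2]$.

In this subsection the forest has *random splits* and uses no resampling. Each cell of depth less than $L$ is split on a covariate drawn uniformly from those not yet used on its path. A leaf predicts its sample mean, or $1/2$ if it is empty.

**Theorem 3.** *Let Assumption 3 hold. The constants below depend only on $F$, $\epsilon$, $C_0$ and the sample fractions.*

*(a) For $1\le L\le\min(\log_2n,\sqrt d)$, the calibrated forest with random splits satisfies*
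$$E\|\tilde m-m_0\|\le C\left(\sqrt{\frac dN}+\frac Ld+\frac{d}{L\sqrt B}+N^{-1/3}\right).\tag{2}$$
*If $(N\log^2N)^{1/3}\le d\le N$ and $B\ge Nd$, this is at most $C\sqrt{d/N}$.*

*(b) For $2\le d\le N$, every estimator $\check m$ has $\sup_\beta E\|\check m-m_0\|\ge c\sqrt{d/N}$, even if $F$ is known.*

*(c) Every forest covered by Theorem 1 has $\|\hat m-m_0\|^2\ge c-C\sqrt{(\log N)/d}$.*

One isotonic regression therefore reduces the sample size needed for a small fixed error from exponential to linear in $d$. The permitted depths include trees whose leaves have bounded expected size.

## 3 Calibration for Double Machine Learning

### 3.1 Model and Algorithms

We return to Assumption 1.

**Assumption 4 (Outcomes).** $Y=Y(D)\in[0,1]$ and $(Y(0),Y(1))\perp D\mid U$. The functions $g_a(u)=E[Y\mid D=a,U=u]$, $a=0,1$, are Lipschitz on $\mathcal U$.

The average treatment effect is $\theta_0=E[g_1(U)-g_0(U)]$. Put $\mu_a=E[Y\mid D=a]$ and $\theta_{\rm naive}=\mu_1-\mu_0$. For outcome predictions $g=(g_0,g_1)$ and a propensity prediction $m$, the doubly robust score is
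$$\psi(g,m)=g_1-g_0+\frac{D(Y-g_1)}{m}-\frac{(1-D)(Y-g_0)}{1-m}.\tag{3}$$
Let $\psi^*=\psi(g(U),U)-\theta_0$. Then $\sigma^2=E\psi^{*2}$ is the efficiency bound when $U$ is observed (Hahn, 1998). Also define
$$\chi=(D-U)\left\{\frac{g_1(U)-\mu_1}{U}+\frac{g_0(U)-\mu_0}{1-U}\right\}.\tag{4}$$

Fix $K\ge2$ and assume that $2K$ divides $N$. Partition the sample into equal folds $I_1,\dots,I_K$, independently of the data. For each $k$, fit outcome forests $\hat g_{0,k},\hat g_{1,k}$ on the control and treated units of $I_k^c$. All forests follow Definition 1 with the same tuning parameters. We keep the numbering of Klaassen et al. (2025) and omit their two-fold variant, Algorithm 4.

- **Algorithm 1 (uncalibrated).** Train $\hat m_k$ on $I_k^c$ and use it on $I_k$.
- **Algorithm 2 (nested).** Divide $I_k^c$ into uniformly random halves, independently for each $k$. Train $\hat m_k$ on one half and calibrate it on the other.
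- **Algorithm 3 (within each fold).** Train $\hat m_k$ on $I_k^c$ and calibrate it on $I_k$.
- **Algorithm 5 (pooled).** Train $\hat m_k$ on $I_k^c$. Fit one isotonic map to all pairs $(\hat m_k(X_i),D_i)$ with $i\in I_k$, $k\le K$.

In each case the resulting scores are clipped to $[\epsilon,1-\epsilon]$. The estimator $\hat\theta_j$ of Algorithm $j$ is the average of (3) over all units, using the $k$th fits on $I_k$.

### 3.2 First-Order Comparison of the Algorithms

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold, and let $\rho\to0$.*

*(a) $\hat\theta_1\to\theta_{\rm naive}$, $\hat\theta_2\to\theta_0$ and $\hat\theta_3\to\theta_0$ in probability.*

*(b) If $\sqrt N\,L\eta^2\to0$, then in probability*
$$\hat\theta_5\to\frac1K\,\theta_0+\Big(1-\frac1K\Big)\theta_{\rm naive}.$$

*(c) If $\rho=o(N^{-1/4})$, then*
$$\sqrt N(\hat\theta_3-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i^*+o_P(1)\rightsquigarrow\mathcal N(0,\sigma^2),$$
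$$\sqrt N(\hat\theta_2-\theta_0)\rightsquigarrow\mathcal N\Big(0,\ \sigma^2+\frac{E\chi^2}{K-1}\Big).$$
*For both algorithms, the sample variance of the scores converges in probability to $\sigma^2+E\chi^2$. The usual DML standard error is therefore asymptotically conservative.*

**Remark 2.** The outcome forests converge to the constants $\mu_a$, so part (c) does not follow from a product-rate condition. Both examples in Remark 1 satisfy its assumptions. All three parts hold together if, for example, $\eta=N^{-1/3}$, $L\le\log N$, $\ell=N^{3/4}$, $d=N^3$ and $q=s=B=\sqrt d$.

**Remark 3.** Part (b) comes from a mismatch of scales. Each forest varies by $O_P(L\eta^2)$ around the treatment rate in its training sample. These rates differ between folds by order $N^{-1/2}$. The pooled scores are thus ordered first by fold and only then by $U$. This is compatible with the theorems for pooled calibration cited above, whose conditions require one monotone map to work for all folds.

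## 4 Discussion

In the models studied here, a forest can be asymptotically no better than a constant in squared error and still determine the propensity score up to a monotone map. Its uncalibrated prediction loss is then a poor guide to its value for causal estimation. The number of trees also becomes a statistical parameter: by Theorem 2(c), recovering a continuous confounder requires $BL\eta^2\to\infty$. Among the four schemes compared, calibration within each evaluation fold is the one that we prove to be efficient.

The restrictions matter. Theorems 2 and 4 assume one latent confounder, conditionally independent weak proxies and a growing minimal leaf size. They do not cover fully grown CART trees or multivariate confounding. Theorem 3 concerns random splits. The failure of pooled calibration is proved for very weak proxies and unstratified folds, and we make no claim about it in other regimes.

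# Supplementary Material

## S.1 Preliminaries

Constants $c,C>0$ may change from line to line and depend only on the fixed quantities in the assumptions. We write $P_u$ for the law given $U=u$, $P_I$ for the average over a subsample $I$, and $\pi=ED$.

**Trees.** Splits with a child of probability zero are ignored. For a cell $A$, put $v_A=E[D\mid X\in A]$. For an internal cell with children $A_-,A_+$, put
$$\bar r_A=P(A_+\mid A),\qquad\Delta_A=v_{A_+}-v_{A_-},\qquad G_A=\bar r_A(1-\bar r_A)\Delta_A^2.$$
Telescoping along the path of $X$ gives the orthogonal decomposition
$$T^0=\pi+\sum_{A\text{ internal}}(1_{A_+}-\bar r_A1_A)\Delta_A,\qquad\Gamma_T=\sum_{A\text{ internal}}P(A)G_A.\tag{S1}$$

**Empirical processes.** We use three results from van der Vaart and Wellner (1996). The class $\mathcal F_{\rm iso}$ has $L_2$ bracketing entropy at most $C/t$ at scale $t$, under every law (Theorem 2.7.5). A bounded set of uniformly Lipschitz functions on $[0,1]$ has sup-norm entropy at most $C/t$ (Theorem 2.7.1). For any uniformly bounded class $\mathcal G$ with bracketing entropy at most $C/t$, Lemma 3.4.2 gives
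$$E\sup_{f\in\mathcal G,\ \|f\|\le\delta}|(P_n-P)f|\le C\Big(\sqrt{\frac\delta n}+\frac1{n\delta}\Big).\tag{S2}$$
Thus any data-dependent $\hat f\in\mathcal G$ satisfies $(P_n-P)\hat f=O_P(n^{-1/2})$. This improves to $o_P(n^{-1/2})$ if $\|\hat f\|=o_P(1)$.

The following oracle inequality is standard.

**Lemma 3.** *Let $E[D\mid Z,V]=V$, and let $\hat h$ be the isotonic regression of $D$ on the scalar $Z$ from $n$ independent observations. Then*
$$E\|\hat h(Z)-V\|\le\inf_{h\in\mathcal F_{\rm iso}}\|h(Z)-V\|+Cn^{-1/3}.$$

**Proof.** Let $h^*$ attain the infimum, which is possible by Helly's selection theorem. It also minimizes $P(D-h(Z))^2$. By convexity, the excess risk of $h$ is at least $\|h-h^*\|^2$. The loss differences are bounded by $2|h-h^*|$ and satisfy the entropy condition in (S2).

For $\delta\ge n^{-1/3}$, Markov's inequality and (S2) therefore give
$$P(\delta/2<\|\hat h-h^*\|\le\delta)\le C\delta^{-2}\sqrt{\delta/n}.$$
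Multiplying by $\delta$ and summing over $\delta=2^jn^{-1/3}$ yields $E\|\hat h-h^*\|\le Cn^{-1/3}$. ∎

## S.2 Proofs for Section 2

### Proof of Theorem 1

The binary entropy in bits satisfies $H_2(r)\ge4r(1-r)$. By the chain rule, $\sum_AP(A)H_2(\bar r_A)$ is the entropy of the leaf containing $X$, which is at most $\log_2N$. Hence (S1) gives $\Gamma_T\le\frac14\eta^2\log_2N$.

Since $T^0$ is the conditional expectation of $m_0$ given the leaf,
$$\operatorname{Cov}(T,m_0)=\operatorname{Cov}(T,T^0)\le\tfrac12\sqrt{\Gamma_T}\le\tfrac\eta4\sqrt{\log_2N}.$$
This bound passes to convex combinations. Finally, $\|\hat m-m_0\|^2\ge\operatorname{Var}(m_0)-2\operatorname{Cov}(\hat m,m_0)$. ∎

### Proof of Lemma 1

Let $X\sim Q$, and obtain $X^{(j)}$ by redrawing coordinate $j$. If $f=\sum_Rf_R$ is the Hoeffding decomposition, then
$$\mathcal I(f):=\frac12\sum_jE\{f(X)-f(X^{(j)})\}^2=\sum_R|R|\,\|f_R\|_{L_2(Q)}^2.$$
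Thus $\operatorname{Var}_Q(f)\le\mathcal I(f)$. A tree is a sum of functions of at most $L$ coordinates each, so $\mathcal I(T)\le L\operatorname{Var}_Q(T)$.

For fixed $x$ and $j$, the path of $x$ uses covariate $j$ with probability at most $Lq/d$. If it does not, changing $x_j$ leaves $T(x)$ unchanged. By Cauchy–Schwarz,
$$\big(E_T\{T(X)-T(X^{(j)})\}\big)^2\le\frac{Lq}d\,E_T\{T(X)-T(X^{(j)})\}^2.$$
Summing over $j$ and taking expectations gives $\mathcal I(E_TT)\le(Lq/d)E_T\mathcal I(T)$. The claim follows. ∎

### Proof of Lemma 2

*Step 1: one split.* Let a rectangle $A$ be split on covariate $j$, and put $r_A(u)=P_u(A_+\mid A)$. Let $X_-$ and $X_+$ be independent draws from the $P_u$-laws of $X_j$ given $A_-$ and $A_+$. By conditional independence, the other coordinates cancel from the odds $r_A/(1-r_A)$. The scores $\partial_u\log p_j$ are bounded, so we may differentiate under the integral:
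$$(\operatorname{logit}r_A)'(u)=E\,\lambda_j(u;X_-,X_+).$$
This derivative has constant sign and absolute value at most $\eta$.

The function $x\mapsto\log\{p_j(x\mid u)/p_j(x\mid v)\}$ has oscillation at most $\eta$. The laws of $X_j$ conditioned on any set, under $u$ and under $v$, therefore have density ratio at most $e^\eta$. It follows that
$$|(\operatorname{logit}r_A)'(u)|\le\kappa e^{2\eta}|(\operatorname{logit}r_A)'(v)|,$$
and that $r_A$ and $1-r_A$ each vary by a factor of at most $e^\eta$.

Put $M_A=\sup_u|r_A'(u)|$. We have $r_A'=r_A(1-r_A)(\operatorname{logit}r_A)'$ and $\bar r_A=E[r_A(U)\mid A]$. Since $e^{4\eta}\le2$,
$$\frac{M_A}{2\kappa}\le|r_A'(u)|\le M_A\le2\eta\,\bar r_A(1-\bar r_A),\qquad|r_A(u)-\bar r_A|\le M_A.\tag{S3}$$
Next, $v_A=E[U\mid A]$ implies
$$\bar r_A(1-\bar r_A)\Delta_A=\operatorname{Cov}(U,r_A(U)\mid A).$$
This covariance has the sign of $r_A'$ and absolute value at most $M_A/4$. Consequently,
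$$r_A'\Delta_A\ge0,\qquad|\Delta_A|\le\eta,\qquad4G_A\le M_A|\Delta_A|\le\eta^2.\tag{S4}$$
In particular, the covariates are $\eta$-weak.

*Step 2: the score along a path.* Let $S_A=\partial_u\log P_u(A)$. Let $A_t$ be the cell containing $X$ at depth $t$, held constant once a leaf is reached. Under $P_u$, the sequence $S_{A_t}$ is a martingale started at zero. Indeed, at $A$ its increment equals $(1-r_A)(\operatorname{logit}r_A)'$ with probability $r_A$, and $-r_A(\operatorname{logit}r_A)'$ otherwise.

The two values differ by at most $\eta$. Hence $E_uS_{A_t}^2\le L\eta^2$, and the Azuma–Hoeffding inequality gives
$$P_u(|S_{A_t}|>z)\le2e^{-2z^2/(L\eta^2)}.$$
Since $\partial_uE_uT=E_u[T\,S_{A_L}]$, the last claim of the lemma follows. Take $z=1/(4\kappa)$, apply Cauchy–Schwarz and sum over the $L$ levels to get
$$\eta^2\sum_{A\text{ internal}}P_u(A)|S_A|1\{|S_A|>z\}\le\xi.\tag{S5}$$

*Step 3: the derivative.* By (S1),
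$$\partial_uE_uT^0=\sum_{A\text{ internal}}P_u(A)\big\{r_A'(u)+S_A(r_A(u)-\bar r_A)\big\}\Delta_A.$$
By (S3) and (S4), each term is at most $\eta^2P_u(A)(1+|S_A|)$. This gives the upper bound $2L\eta^2$. Each term is also at least
$$P_u(A)M_A|\Delta_A|(2z-|S_A|)\ \ge\ P_u(A)M_A|\Delta_A|\big(z-|S_A|1\{|S_A|>z\}\big).$$
Put $\Gamma(u)=\sum_AP_u(A)G_A$. Then (S4) and (S5) give
$$\partial_uE_uT^0\ge\Gamma(u)/\kappa-\xi,\qquad|\Gamma'(u)|\le z\Gamma(u)+\xi.$$
By Grönwall's inequality, $\Gamma(v)\le2\{\Gamma(u)+\xi\}$ for all $u,v\in\mathcal U$. Since $\Gamma_T=E\Gamma(U)$, we obtain $\Gamma(u)\ge\Gamma_T/2-\xi$. This proves the lower bound. ∎

### Proof of Theorem 2

Put $\Lambda=L\log^2(nd)$ and $\tau=C\sqrt{\Lambda/\ell}$ for a large constant $C$. Assumption 2 implies
$$\tau=o(\eta/\sqrt L),\qquad\xi=o(\eta^2),\qquad n\eta^2\to\infty.$$
We take $N$ large throughout.

*Step 1: uniform control of cells.* Consider cells described by at most $L$ inequalities. Each threshold is either a midpoint of the values of two indexed observations or one of the fixed $t_j$. There are at most $(4dn^2)^L$ descriptions.

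A bootstrap count satisfies $P(w_i\ge t)\le1/t!$ for integers $t$. Hence $\max_iw_i\le C\log n$ with probability at least $1-n^{-4}/2$. Condition on such weights and on the at most $2L$ observations named in a description. Apply Bernstein's inequality to the remaining observations, using $\sum_iw_i^2\le Cn\log n$. The named observations contribute at most $C\Lambda$.

A union bound now shows that, with probability at least $1-n^{-4}$, all these cells satisfy
$$|n_A-nP(A)|+n_A|\hat v_A-v_A|\le C\big\{\sqrt{\Lambda nP(A)}+\Lambda\big\}.\tag{S6}$$
If $n_A\ge\ell$, then $\Lambda=o(\ell)$ forces $nP(A)\ge\ell/4$, and so
$$|n_A/n-P(A)|\le\tau P(A),\qquad|\hat v_A-v_A|\le\tau.\tag{S7}$$
This argument applies to any covariate law and any label in $[0,1]$.

Call a tree *good* if (S6) holds for its weights. By Markov's inequality, with probability at least $1-1/n$ the training sample is such that a tree is good with conditional probability at least $1-n^{-3}$. Fix such a sample.

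*Step 2: the root split is informative.* Since $qs\ge d$, the candidate set at the root contains a covariate from Assumption 1(iii) with probability at least $1-e^{-1}$. Its split at $t_j$ has $\bar r(1-\bar r)|\Delta|\ge c_0\eta$. By (S4), $\bar r(1-\bar r)\ge c_0$, and also $|\Delta|\ge c_0\eta$.

In a good tree, (S6) shows that both parts of this split have weight at least $cn\ge\ell$. An admissible midpoint split induces the same partition of the in-bag sample. By (S7), its criterion is at least $cn^2\eta^2$.

The chosen split has at least this criterion. By (S7), its criterion is at most $4n^2(G_{\rm root}+\tau^2)$, so $G_{\rm root}\ge c\eta^2$. Together with (S1) and (S4), this gives
$$c\eta^2\le\bar\Gamma:=E_T\Gamma_T\le L\eta^2.$$

*Step 3: signal and noise.* Put $\varphi(u)=E_TE_uT$. A good tree has $\|T-T^0\|_\infty\le\tau$. Apply Lemma 2 to $T^0$ and to $T-T^0$. Since $\xi$ and $\eta\sqrt L(\tau+n^{-3})$ are both $o(\eta^2)$,
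$$\frac{\bar\Gamma}{4\kappa}\le\varphi'(u)\le3L\eta^2\qquad\text{on }\mathcal U.\tag{S8}$$
Also,
$$E_T\|T-\pi\|^2\le2\bar\Gamma+2\tau^2+2n^{-3}\le3\bar\Gamma.\tag{S9}$$
Apply Lemma 1 to each $P_u$, integrate over $u$, and add the Monte Carlo variance of $B$ trees. This gives
$$E\big[\|\hat m(X)-\varphi(U)\|^2\,\big|\,\text{training sample}\big]\le3\bar\Gamma\Big(\frac{L^2q}d+\frac1B\Big)=3\bar\Gamma\eta^2\rho^2.\tag{S10}$$

*Step 4: parts (a) and (b).* Let $h$ be the inverse of $\varphi$, extended by constants. By (S8), it belongs to $\mathcal F_{\rm iso}$ and has Lipschitz constant at most $4\kappa/\bar\Gamma$. By (S10),
$$E\big[\|h(\hat m(X))-U\|^2\,\big|\,\text{training sample}\big]\le48\kappa^2\rho^2\eta^2/\bar\Gamma\le C\rho^2.\tag{S11}$$
Lemma 3, applied conditionally on the forest with $V=U$, gives $\|\tilde m-U\|=O_P(\rho+N^{-1/3})$. Since $m_0(X)=E[U\mid X]$,
$$\|\tilde m-U\|^2=\|\tilde m-m_0\|^2+\|m_0-U\|^2.$$
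This proves (a). If $\rho\to0$, it also shows that the deterministic quantity $\|m_0-U\|$ tends to zero. Hence $\operatorname{Var}(m_0)\to\operatorname{Var}(U)$, and Theorem 1 gives (b).

*Step 5: part (c).* By Hoeffding's lemma, the Kullback–Leibler divergence between the laws of $X_j$ at $u$ and at $u+\delta$ is at most $\eta^2\delta^2/8$. It is zero for all but $s^*$ covariates. A fixed forest can be evaluated by adaptively reading at most $BL$ distinct coordinates. By the chain rule, the divergence between the two laws of $\hat m(X)$ is at most $M\eta^2\delta^2/8$, where $M=\min(BL,s^*)$.

Take $\delta=c(1+M\eta^2)^{-1/2}$, with $c$ at most one and at most half the length of the interval in (c). Pinsker's inequality bounds the total variation distance by $1/4$. Therefore
$$E_u\{f(\hat m)-u\}^2+E_{u+\delta}\{f(\hat m)-u-\delta\}^2\ge3\delta^2/8.$$
Integrate over $u$ in the left half of the interval. For a general function of $X$, use $M=s^*$. ∎

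### Proof of Theorem 3

Write $x^R=\prod_{j\in R}x_j$ and $c(R)=E[m_0(X)X^R]$. Put $c_j=c(\{j\})$ and $\alpha=EF'(\beta'X)$. By Chebyshev's inequality, $\alpha\ge\frac34\min_{[-2,2]}F'>0$.

With $Z_j=\beta'X-\beta_jX_j$, Taylor's theorem gives
$$c_j=\tfrac12E\{F(Z_j+\beta_j)-F(Z_j-\beta_j)\}=\beta_jEF'(Z_j)+O(|\beta_j|^3)$$
and $\alpha=EF'(Z_j)+O(\beta_j^2)$. Hence
$$\sum_j(c_j-\alpha\beta_j)^2\le C/d^2.\tag{S12}$$

*Part (a).* For $|S|=L$ and $z\in\{-1,1\}^S$, let $\bar D_{S,z}$ be the prediction of the cell $\{x_S=z\}$. The covariates on the path of any $x$ form a uniform $L$-subset. Thus $\bar m(x):=E_TT(x)$ is the average of $\bar D_{S,x_S}$ over $S$.

The Fourier coefficient of $\bar m$ at $R$ equals $\omega_{|R|}$ times the average, over $S\supset R$, of $\hat c_S(R)$, where
$$\hat c_S(R)=2^{-L}\sum_zz^R\bar D_{S,z},\qquad\omega_r=\binom Lr\Big/\binom dr\le\Big(\frac Ld\Big)^r.$$
For $R\ne\emptyset$ we have $E\hat c_S(R)=\nu\,c(R)$, where $\nu=1-(1-2^{-L})^n\ge1-e^{-1}$.

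Deleting one observation changes $\hat c_S(R)$ by at most $2^{-L}/(1+M)$. Here $M\sim\operatorname{Bin}(n-1,2^{-L})$ counts the other observations in its cell, and
$$E(1+M)^{-2}\le2E\{(1+M)(2+M)\}^{-1}\le2\cdot4^L/n^2.$$
The Efron–Stein inequality gives $\operatorname{Var}\hat c_S(R)\le2/n$. The same bound holds for an average over $S$. Since $L^2\le d$, the total variance of the nonconstant coefficients of $\bar m$ is at most
$$\frac2n\sum_{r=1}^L\binom dr\omega_r^2\le\frac2n\big\{(1+L/d)^L-1\big\}\le\frac{4L^2}{nd}.$$

The squared means of the coefficients of order at least two sum to at most $(L/d)^4$. Let $\hat c_0=P\bar m$ and $b=\nu\alpha L/d$. Adding the Monte Carlo variance and using (S12), we obtain
$$E\|\hat m-\hat c_0-b\,\beta'X\|^2\le\frac1B+\frac{4L^2}{nd}+\frac{CL^4}{d^4}.$$
The map $h(t)=F((t-\hat c_0)/b)$ is nondecreasing and has Lipschitz constant at most $Cd/L$. Therefore
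$$E\|h(\hat m)-m_0\|^2\le C\Big(\frac{d^2}{L^2B}+\frac dn+\frac{L^2}{d^2}\Big).$$
Lemma 3 with $V=m_0(X)$ proves (2). In the stated range of $d$ and $B$, every term of (2) is $O(\sqrt{d/N})$.

*Part (b).* Let $t=c_1\sqrt{d/N}$ for a small $c_1>0$. Put $a_\pm=\sqrt{(1\pm t)/d}$ and $\delta=a_+-a_-$, so that $\delta\asymp c_1N^{-1/2}$. Assign either $(a_+,a_-)$ or $(a_-,a_+)$ to each of $p=\lfloor d/2\rfloor$ pairs of coordinates. Assign $d^{-1/2}$ to any remaining coordinate. All resulting vectors $\beta$ satisfy Assumption 3.

Reversing one pair changes the law of the sample by a Kullback–Leibler divergence of at most $CN\delta^2\le1/2$. If $Z$ is the part of the index outside pair $i$, then
$$c_{2i-1}-c_{2i}=\pm\tfrac12E\{F(Z+\delta)-F(Z-\delta)\}.$$
The sign is the orientation of the pair. The magnitude is at least $c\delta$, because $P(|Z|\le3/2)\ge5/9$.

Guess each orientation from the corresponding difference of Fourier coefficients of $\check m$, and let $H$ count the errors. Bessel's inequality gives $\|\check m-m_0\|\ge c\delta\sqrt H\ge c\delta H/\sqrt p$. Under uniformly random orientations, Pinsker's inequality shows that each guess fails with probability at least $1/4$. Thus $EH\ge p/4$, which proves (b).

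*Part (c).* The covariates are $\eta$-weak with $\eta=2\|F'\|_\infty C_0/\sqrt d$. By (S12), $\operatorname{Var}(m_0)\ge\sum_jc_j^2\ge\alpha^2-C/d$. Apply Theorem 1. ∎

## S.3 Proofs for Section 3

### Proof of Theorem 4

We drop the fold index where possible. Write $[t]$ for $t$ clipped to $[\epsilon,1-\epsilon]$, and put $\mu=(\mu_0,\mu_1)$. Functions on $\mathcal U$ are extended by constants.

*Step 1: the outcome forests.* Put $\gamma_a(u)=E_u\hat g_a(X)$. By Lemma 2, $\gamma_a$ has Lipschitz constant at most $\eta\sqrt L=o(1)$. As in (S10), Lemma 1 gives
$$\|\hat g_a(X)-\gamma_a(U)\|=O_P(\rho).\tag{S13}$$

Conditionally on the training treatments, the data used by $\hat g_a$ are independent draws from $P^a=P(\cdot\mid D=a)$. Their number is of order $N$ with probability tending to one. By the first inequality in (S7), applied to $P^a$, the $P^a$-mean of a good tree is within $\tau$ of the weighted sample mean of $Y$. Hence $P^a\hat g_a=\mu_a+o_P(1)$.

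This mean is an average of $\gamma_a$, whose oscillation tends to zero. Therefore
$$\sup_u|\gamma_a(u)-\mu_a|=o_P(1),\qquad\|\hat g_a-\mu_a\|=o_P(1).\tag{S14}$$

*Step 2: part (a).* Condition on $I_k^c$ and its forests. The score is Lipschitz in its nuisance arguments, so (S2) gives
$$\sup_{h\in\mathcal F_{\rm iso}}\big|(P_{I_k}-P)\psi(\hat g,[h(\hat m)])\big|=O_P(N^{-1/2}).$$
Together with (S14), this has the following consequence, however $\hat h$ depends on the data. For any function $t:\mathcal U\to\mathcal U$,
$$\|\hat h(\hat m)-t(U)\|=o_P(1)\quad\Longrightarrow\quad P_{I_k}\psi(\hat g,[\hat h(\hat m)])=P\psi(\mu,t(U))+o_P(1).\tag{S15}$$
Direct calculation gives
$$P\psi(\mu,\pi)=\theta_{\rm naive},\qquad\psi(\mu,U)=\theta_0+\psi^*+\chi.\tag{S16}$$
For Algorithm 1, (S9) gives $\|\hat m-\pi\|=o_P(1)$. For Algorithms 2 and 3, Theorem 2(a) gives $\|\tilde m-U\|=o_P(1)$. Since $\psi^*$ and $\chi$ have mean zero, part (a) follows.

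*Step 3: the pooled scores separate by fold.* Let $\bar D_{-k}$ be the treatment rate in $I_k^c$. For a tree trained there,
$$PT-\frac1n\sum_iw_iD_i=\sum_{A\text{ leaf}}\Big\{P(A)-\frac{n_A}n\Big\}(\hat v_A-\pi).$$
For a good tree, the absolute value is at most $\tau\|T-\pi\|$. Since $E_Tw_i=1$, (S9) gives $E\varphi(U)-\bar D_{-k}=o_P(\eta^2)$. Combining this with (S8) and (S10), under the condition of (b),
$$\|\hat m_k-\bar D_{-k}\|=O_P(L\eta^2)=o_P(N^{-1/2}).$$

For $k\ne k'$, the variable $\sqrt N(\bar D_{-k}-\bar D_{-k'})$ has a nondegenerate normal limit. Relabel the folds in increasing order of $\bar D_{-k}$. Let $b_1,\dots,b_{K-1}$ be the midpoints between consecutive rates, and set $b_0=-\infty$ and $b_K=\infty$. Chebyshev's inequality gives
$$P\{\hat m_k(X)\notin(b_{k-1},b_k)\}=o_P(1).\tag{S17}$$

*Step 4: part (b).* Put $\mathcal R(h)=\sum_k\|h(\hat m_k)-U\|^2$. Apply (S2) to the squared loss separately in each fold. This shows that the pooled fit $\hat h$ minimizes $\mathcal R$ over $\mathcal F_{\rm iso}$ up to $o_P(1)$. Define
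$$t_1=\min(U,\pi),\qquad t_K=\max(U,\pi),\qquad t_k=\pi\quad(1<k<K),$$
and put $\mathcal R^*=\sum_k\|t_k-U\|^2$.

Let $h_k$ be the map in (S11) for fold $k$. Consider the function equal to $\min(h_1,\pi)$ up to $b_1$, to $\pi$ on $(b_1,b_{K-1}]$, and to $\max(h_K,\pi)$ above $b_{K-1}$. It is nondecreasing. By (S11) and (S17), its risk is $\mathcal R^*+o_P(1)$. Thus $\mathcal R(\hat h)\le\mathcal R^*+o_P(1)$.

For the converse, put $e=E(U-\pi)_+=E(\pi-U)_+$. By (S17), uniformly over $h\in\mathcal F_{\rm iso}$ and up to $o_P(1)$,
$$P\{(U-t_k)h(\hat m_k)\}\le\begin{cases}e\,h(b_1),&k=1,\\ e\,\{h(b_k)-h(b_{k-1})\},&1<k<K,\\ -e\,h(b_{K-1}),&k=K.\end{cases}$$
These bounds sum to zero. Also $\sum_kP\{(U-t_k)t_k\}=\pi e-\pi e=0$. Expanding the squares therefore gives, uniformly in $h$,
$$\mathcal R(h)\ge\mathcal R^*+\sum_k\|h(\hat m_k)-t_k\|^2-o_P(1).$$
It follows that $\|\hat h(\hat m_k)-t_k\|=o_P(1)$ for every $k$. Pointwise,
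$$\psi(\mu,t_1)+\psi(\mu,t_K)=\psi(\mu,U)+\psi(\mu,\pi).$$
By (S15) and (S16), $\hat\theta_5\to\{\theta_0+(K-1)\theta_{\rm naive}\}/K$ in probability.

*Step 5: expansion within a fold.* Assume $\rho=o(N^{-1/4})$ and consider Algorithm 2 or 3. Let $I$ be the evaluation fold and $J$ its calibration sample. In both algorithms $J$ is independent of $\hat m$. Put $m=[\tilde m]$. By Theorem 2(a),
$$\|m-U\|\le\|\tilde m-U\|=o_P(N^{-1/4}).$$
Apply (S2) conditionally on $I^c$ and its forests, and use (S14) and (S16). This gives
$$(P_I-P)\psi(\hat g,m)=P_I(\psi^*+\chi)+o_P(N^{-1/2}).\tag{S18}$$

Since $(D,Y)$ is independent of $X$ given $U$,
$$P\psi(\hat g,m)-\theta_0=P\Big[(U-m)\Big\{\frac{g_1(U)-\hat g_1}{m}+\frac{g_0(U)-\hat g_0}{1-m}\Big\}\Big].$$
On $[\epsilon,1-\epsilon]$, define
$$\hat H(t)=\frac{g_1(t)-\gamma_1(t)}t+\frac{g_0(t)-\gamma_0(t)}{1-t}.$$
This function is bounded and Lipschitz, with nonrandom constants. The expression in braces differs from $\hat H(m)$ by at most
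$$C\Big\{|U-m|+\sum_a|\hat g_a-\gamma_a(U)|\Big\}.$$
Moreover, $|\tilde m-m|\le(\tilde m-U)^2/\epsilon$, because $U\in[2\epsilon,1-2\epsilon]$. Put $\hat f=(D-\tilde m)\hat H(m)$. Then (S13) and Cauchy–Schwarz give
$$P\psi(\hat g,m)-\theta_0=P\hat f+o_P(N^{-1/2}).$$

An isotonic fit equals the sample mean of $D$ on each of its level sets, so $P_J\hat f=0$. Given $\hat m$, the function $\hat f$ belongs to the class
$$\big\{(D-h(\hat m))\,H([h(\hat m)])\ :\ h\in\mathcal F_{\rm iso},\ \|H\|_\infty\le C,\ \operatorname{Lip}(H)\le C\big\},$$
which has bracketing entropy at most $C/t$. Working with this class covers any dependence of $\hat H$ on $J$. By (S14), $\|\hat f-\chi\|=o_P(1)$. Thus (S2) yields
$$P\hat f=-(P_J-P)\hat f=-P_J\chi+o_P(N^{-1/2}).$$
Together with (S18),
$$P_I\psi(\hat g,m)-\theta_0=P_I\psi^*+(P_I-P_J)\chi+o_P(N^{-1/2}).\tag{S19}$$

*Step 6: part (c).* In Algorithm 3 we have $I=J$. Averaging (S19) over the folds gives the stated expansion and limit.

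In Algorithm 2, for $i\notin I_k$, let $\zeta_{ik}=-1$ if unit $i$ is in the $k$th calibration sample and $\zeta_{ik}=1$ otherwise. Each calibration sample has size $N(K-1)/(2K)$. Averaging (S19) gives
$$\hat\theta_2-\theta_0=\frac1N\sum_i(\psi_i^*+z_i\chi_i)+o_P(N^{-1/2}),\qquad z_i=\frac1{K-1}\sum_{k:\,i\notin I_k}\zeta_{ik}.$$
The halves are uniform and independent across folds. The cross products of the signs therefore average to $o_P(1)$, and $N^{-1}\sum_iz_i^2\to1/(K-1)$ in probability.

We also have $E[\psi^*\chi]=0$. Indeed, $E[\psi^*\mid U,D]$ depends only on $U$, while $E[\chi\mid U]=0$. The summands are bounded, so the Lindeberg theorem, applied conditionally on the splits, gives the stated limit.

Finally, the argument for (S15) also applies to $\psi^2$. The sample variance of the scores therefore converges in probability to $\operatorname{Var}\psi(\mu,U)=\sigma^2+E\chi^2$. ∎
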